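# A short proof of the condition number formulas for generic scaled total least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Lin, Wei and Qiao expanded the scaled total least squares (STLS) solution to first order under the Golub–Van Loan condition, and deduced bounds for its normwise, mixed and componentwise condition numbers. Their proof, like the later ones known to us, relies on the differentiability of a simple singular value or eigenvalue. In this paper we obtain the expansion from a one-line identity in which the change of the singular value cancels. Nothing is differentiated, no inverse is expanded, and no perturbation theorem is quoted. The three bounds follow with equality: the normwise and mixed ones for a nonzero solution, and the componentwise one when the system is inconsistent, as those authors assume, or the solution has no zero entry.

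**Keywords** Scaled total least squares · Perturbation · Normwise condition number · Mixed and componentwise condition number

**Mathematics Subject Classifications** 65F20 · 65F35

## 1 Introduction

An inconsistent system $Ax\approx b$ can be made solvable by correcting both $A$ and $b$. In the scaled total least squares (STLS) method, a parameter $\lambda>0$ sets the relative weight of the two corrections. For $A\in\mathbb R^{m\times n}$ with $m>n$ and $b\in\mathbb R^m$, the problem of Paige and Strakoš [10] is

$$\min\|[G\ \ f]\|_F\quad\text{subject to}\quad (A+G)\lambda x=\lambda b+f\ \text{ for some }x. \tag{1.1}$$

A vector $x$ that goes with a minimizer is an STLS solution. The choice $\lambda=1$ gives the total least squares (TLS) problem.

The sensitivity of $x$ was analyzed by Zhou, Lin, Wei and Qiao [15]. Their main result is a first order expansion of $x$ [15, Lemma 3.2], with the resulting bounds for three condition numbers [15, Theorems 3.1 and 4.1]. Li and Jia [6] gave another derivation. For $\lambda=1$, short derivations are due to Baboulin and Gratton [1] and to Xie, Wei and Xiang [14], and these two are the closest to ours. The expressions in [15] are known to be exact values [1, 2, 6], at least when $x$ has no zero entry. All four derivations draw on the smooth dependence of a simple singular value or eigenvalue on the matrix.

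In this paper we remove that ingredient, along with most of the calculation. We multiply the perturbed eigenvector equation by one fixed matrix, which extracts the change in $x$ and annihilates the unperturbed eigenvector. The change in the singular value then drops out to first order and is never computed. The device comes from classical eigenvector perturbation theory: the matrix is a form of the reduced resolvent [5, 8], built from a principal submatrix as in Nelson's method [9]. No theorem of that theory is used.

We also complete one case of the componentwise result. It is noted in [15] that the componentwise condition number is infinite if a zero entry of $x$ moves, but it is not checked that the bound is then infinite too. This case is excluded by assumption in [2, 7]. Lemma 4.1 settles it and is needed for nothing else.

Our notation is as follows. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the usual ones, $I$ is an identity matrix and $e_i$ is its $i$th column. Absolute values, inequalities and quotients of vectors or matrices are entrywise, with $0/0=0$ and $a/0=\infty$ for $a\ne0$. The operator vec stacks columns, so that $\operatorname{vec}(XYW)=(W^T\otimes X)\operatorname{vec}(Y)$. Constants in $\mathcal O(\cdot)$ depend only on $A$, $b$ and $\lambda$.

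Section 2 recalls the STLS solution and introduces the matrix just mentioned. Section 3 proves the expansion and the normwise formula, and Section 4 proves the mixed and componentwise formulas. Section 5 compares the proofs and gives two examples, and Section 6 concludes.

## 2 Preliminaries

Put $C=[A\ \ \lambda b]$. Let $\hat\sigma$ and $\sigma$ be the smallest singular values of $A$ and $C$, and let $u,v$ be unit left and right singular vectors of $C$ for $\sigma$, so that $Cv=\sigma u$. We always assume the Golub–Van Loan condition

$$\hat\sigma>\sigma. \tag{2.1}$$

In [15] it is also assumed that $\sigma>0$, which under (2.1) means that $Ax=b$ is inconsistent. We use this only in Section 4. Define

$$S=C^TC-\sigma^2I,\qquad K=(A^TA-\sigma^2I)^{-1}.$$

The next lemma is due to Golub and Van Loan [4] and is the starting point of all the proofs cited above. We prove it for completeness.

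**Lemma 2.1** *Under (2.1), the unique STLS solution is $x=KA^Tb$, and the null space of $S$ is spanned by*

$$z=\begin{bmatrix}x\\-1/\lambda\end{bmatrix}.$$

*In particular, $z$ is a multiple of $v$.*

*Proof* Put $x=KA^Tb$. The matrix $S$ is positive semidefinite and singular. Its first $n$ rows, $[K^{-1}\ \ \lambda A^Tb]$, annihilate only the multiples of $z$, so $z$ spans its null space.

A correction $F=[G\ \ f]$ and a vector $\xi$ satisfy the constraint in (1.1) exactly when $(C+F)w=0$, where $w=[\xi^T\ \ {-1/\lambda}]^T$. In that case $\|F\|_F\ge\|Cw\|_2/\|w\|_2\ge\sigma$. Equality forces $Sw=0$, that is, $\xi=x$, and it is attained by $F=-Cvv^T$. □

Our one tool is the $n\times(n+1)$ matrix

$$L=[K\ \ 0]\,(I-vv^T).$$

Since $z$ is a multiple of $v$ and $v^TS=0$, it satisfies

$$Lz=0,\qquad LS=[K\ \ 0]\,S=[I\ \ \lambda x]. \tag{2.2}$$

## 3 Normwise condition number

In this section we prove the first order expansion and read off the normwise condition number. Let a tilde mark the quantities that belong to the data $A+\Delta_A$, $b+\Delta_b$, and put

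$$E=[\Delta_A\ \ \lambda\Delta_b],\qquad \eta=\|E\|_F,\qquad H=C^TE+E^TC.$$

We have $\sigma=\min_{\|w\|_2=1}\|Cw\|_2$, and similarly for $\hat\sigma$. By the triangle inequality, each changes by at most $\eta$. Hence Lemma 2.1 applies to the perturbed problem when $2\eta<\hat\sigma-\sigma$, which we assume from now on, and

$$S-\tilde S=(\tilde\sigma^2-\sigma^2)I-H-E^TE=\mathcal O(\eta). \tag{3.1}$$

We write $\Delta_x=\tilde x-x$.

**Definition 3.1** ([15]) For $x\neq0$, the relative normwise condition number is

$$\kappa=\lim_{\epsilon\to0}\ \sup_{\|E\|_F\le\epsilon\|C\|_F}\frac{\|\Delta_x\|_2}{\epsilon\|x\|_2}.$$

The results of [15] are stated in terms of the matrices

$$M=\big[\,K\otimes(b-Ax)^T-x^T\otimes(KA^T)\quad\ \lambda^{-1}KA^T\,\big],\qquad N=2\sigma Kx\,(v^T\otimes u^T).$$

They turn out to be the contributions of the two terms of $I-vv^T$.

**Lemma 3.1** *Under (2.1),*

$$\Delta_x=-LHz+\mathcal O(\eta^2),\qquad\text{and}\qquad -LHz=(M+N)\operatorname{vec}(E). \tag{3.2}$$

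*Proof* From $LS=[I\ \ \lambda x]$ and $\tilde S\tilde z=0$ we get the exact identity

$$\Delta_x=LS\tilde z=L(S-\tilde S)\tilde z. \tag{3.3}$$

As $\|\tilde z-z\|_2=\|\Delta_x\|_2$, (3.1) gives $\|\Delta_x\|_2\le c\eta(1+\|\Delta_x\|_2)$ for a constant $c$. Thus $\|\Delta_x\|_2\le2c\eta$ once $c\eta\le1/2$, and replacing $\tilde z$ by $z$ on the right of (3.3) costs $\mathcal O(\eta^2)$. Since $Lz=0$, the multiple of $I$ in (3.1) then disappears, which leaves $\Delta_x=-LHz+\mathcal O(\eta^2)$.

It remains to translate the notation. We have $Cz=Ax-b$, $Ez=\Delta_Ax-\Delta_b$ and $Cv=\sigma u$, and $z$ is a multiple of $v$. Hence

$$\begin{aligned}
M\operatorname{vec}(E)&=K\Delta_A^T(b-Ax)+KA^T(\Delta_b-\Delta_Ax)=-[K\ \ 0]\,Hz,\\
N\operatorname{vec}(E)&=2\sigma(u^TEv)Kx=(v^THv)\,[K\ \ 0]\,z=[K\ \ 0]\,vv^THz.
\end{aligned}$$

The sum is $-LHz$. □

This is [15, Lemma 3.2]. That statement displays a further term $R(\Delta_A,\Delta_b)$ beside its $\mathcal O(\eta^2)$ remainder. For small $\eta$ the term is a convergent power series in $\Delta_A$, $\Delta_b$ and $\tilde\sigma-\sigma$ with no constant or linear part. It is therefore $\mathcal O(\eta^2)$ itself, and the two statements are equivalent.

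We now obtain [15, Theorem 3.1], with equality.

**Theorem 3.1** *If (2.1) holds and $x\ne0$, then*

$$\kappa=\frac{\|M+N\|_2\,\|[A\ \ \lambda b]\|_F}{\|x\|_2}.$$

*Proof* Since $\|\operatorname{vec}(E)\|_2=\|E\|_F$, Lemma 3.1 shows that the supremum of $\|\Delta_x\|_2$ over $\|E\|_F\le\epsilon\|C\|_F$ is $\epsilon\|M+N\|_2\|C\|_F+\mathcal O(\epsilon^2)$. Divide by $\epsilon\|x\|_2$ and let $\epsilon\to0$. □

For later use we transpose the second relation in (3.2). For $p\in\mathbb R^n$ and $\ell=L^Tp$ we have $p^TLHz=(C\ell)^TEz+(Cz)^TE\ell$, so

$$(M+N)^Tp=-\operatorname{vec}\big(C\ell z^T+Cz\ell^T\big). \tag{3.4}$$

The two matrices on the right are orthogonal in the Frobenius inner product, because $\ell^Tz=0$. The squared norm of (3.4) is thus $\|z\|_2^2(\|C\ell\|_2^2+\sigma^2\|\ell\|_2^2)$. As a by-product we get a version of the Kronecker-free formula of [1, Theorem 1]:

$$\|M+N\|_2^2=\|z\|_2^2\,\big\|L(C^TC+\sigma^2I)L^T\big\|_2. \tag{3.5}$$

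## 4 Componentwise condition numbers

We turn to perturbations that are small relative to each entry of the data, in the sense of Gohberg and Koltracht [3]. The conditions $|\Delta_A|\le\epsilon|A|$ and $|\Delta_b|\le\epsilon|b|$ together say that $|E|\le\epsilon|C|$.

**Definition 4.1** ([15]) The mixed condition number (for $x\ne0$) and the componentwise condition number are

$$\mu=\lim_{\epsilon\to0}\ \sup_{|E|\le\epsilon|C|}\frac{\|\Delta_x\|_\infty}{\epsilon\|x\|_\infty},\qquad
\nu=\lim_{\epsilon\to0}\ \sup_{|E|\le\epsilon|C|}\frac1\epsilon\left\|\frac{\Delta_x}{x}\right\|_\infty.$$

Both will be expressed through the vector

$$g=|M+N|\operatorname{vec}([\,|A|\ \ \lambda|b|\,]).$$

If $x_i=0$, even a second order change in $x_i$ makes $\nu$ infinite, and a first order expansion cannot rule this out. The next lemma deals with that case. It can be skipped when $x$ has no zero entry.

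**Lemma 4.1** *Let $\hat\sigma>\sigma>0$ and $Z=\{i:x_i=0\}$, and suppose that $g_i=0$ for all $i\in Z$. If $|E|\le\epsilon|C|$ and $\epsilon$ is small enough, then $\tilde x_i=0$ for all $i\in Z$.*

*Proof* Let $T=\{1,\dots,n+1\}\setminus Z$, which is the support of $z$. Fix $i\in Z$ and put $\ell=L^Te_i$. By (3.4), $g_i=0$ gives

$$C_{jk}\big((C\ell)_jz_k+(Cz)_j\ell_k\big)=0\qquad\text{for all }j\text{ and all }k\in T. \tag{4.1}$$

We have $C^TCz=\sigma^2z$. We also have $C^TC\ell=\sigma^2\ell+e_i$, by (2.2) and $x_i=0$. Summing (4.1) over $j$ therefore gives $2\sigma^2z_k\ell_k=0$. So $\ell$ vanishes on $T$, and (4.1) reduces to $C_{jk}(C\ell)_j=0$.

The rows of $L$ are independent by (2.2). Hence the vectors $L^Te_i$, $i\in Z$, form a basis of the vectors that vanish on $T$. By linearity we may replace $\ell$ by $e_i$ in the reduced equation, and so

$$C_{jk}C_{ji}=0\qquad\text{for all }j,\ k\in T,\ i\in Z.$$

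Zeros of $C$ remain zeros of $\tilde C$, so $\tilde S_{ik}=0$ for $i\in Z$ and $k\in T$. The rows of $\tilde S\tilde z=0$ indexed by $Z$ now read $\tilde S_{ZZ}\tilde x_Z=0$. Since $\tilde S_{ZZ}$ is a principal submatrix of the positive definite matrix $\tilde A^T\tilde A-\tilde\sigma^2I$, we get $\tilde x_Z=0$. □

The following theorem contains [15, Theorem 4.1], again with equality.

**Theorem 4.1** *Assume (2.1). If $x\ne0$, then*

$$\mu=\frac{\big\|\,|M+N|\operatorname{vec}([\,|A|\ \ \lambda|b|\,])\big\|_\infty}{\|x\|_\infty}.$$

*If $\sigma>0$, or if $x$ has no zero entry, then*

$$\nu=\left\|\frac{|M+N|\operatorname{vec}([\,|A|\ \ \lambda|b|\,])}{x}\right\|_\infty.$$

*Proof* On the box $|E|\le\epsilon|C|$, the largest modulus of the $i$th entry of $(M+N)\operatorname{vec}(E)$ is $\epsilon g_i$. It is attained at a corner whose signs match the $i$th row of $M+N$. Since $\eta\le\epsilon\|C\|_F$ on the box, Lemma 3.1 gives

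$$\sup_{|E|\le\epsilon|C|}|(\Delta_x)_i|=\epsilon g_i+\mathcal O(\epsilon^2). \tag{4.2}$$

Divide by $\epsilon\|x\|_\infty$ or by $\epsilon|x_i|$, maximize over $i$, and let $\epsilon\to0$. This gives the formula for $\mu$, and the formula for $\nu$ when $x$ has no zero entry.

Now let $\sigma>0$. If $x_i=0<g_i$ for some $i$, then both $\nu$ and $\|g/x\|_\infty$ are infinite, by (4.2). Otherwise Lemma 4.1 shows that the indices with $x_i=0$ contribute $0$ to both sides, and (4.2) handles the other indices as before. □

## 5 Comparison and examples

We first list what the earlier proofs of the expansion require.

| Proof | Result taken as known | Remaining work |
|---|---|---|
| [15, Lemma 3.2] | Expansion of a simple singular value [11, 12] | Neumann series for $\tilde K$ and collection of terms |
| [6]; see also [7, Theorem 1] | Analytic dependence of the solution on the data | Hessian and mixed second derivatives of a Rayleigh quotient |
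| [1, Proposition 1] | Differentiability of a simple eigenvalue, and the formula for its derivative | Evaluation of that derivative, and the chain rule for $K$ and $KA^Tb$ |
| [14, Theorem 3.1] | Expansion of a simple singular value | Subtraction of the equations for $x$ and $\tilde x$, and substitution of the expansion |

In Lemma 3.1 the middle column is replaced by the triangle inequality, and the last column by (2.2) and (3.3). The two examples below are worked in closed form.

**Example 1** We check Theorem 3.1 on a test problem from [13] that is used in [1, 15]. Let $\lambda=1$, $m\ge3$ and $n=m-2$. Let $C$ consist of the first $m-1$ columns of the $m\times m$ matrix $mI-\mathbf 1\mathbf 1^T$, where $\mathbf 1$ denotes a vector of ones. Then $C^TC=m^2I-m\mathbf 1\mathbf 1^T$, so

$$\hat\sigma^2=2m,\qquad\sigma^2=m,\qquad z=-\mathbf 1,\qquad S=m(m-1)(I-vv^T).$$

By (2.2), $L=[I\ \ {-\mathbf 1}]/(m(m-1))$. Formula (3.5) gives $\|M+N\|_2^2=(m-1)(m^2+m)\|L\|_2^2=(m+1)/m$. With $\|C\|_F^2=m(m-1)^2$ and $\|x\|_2^2=m-2$, we find

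$$\kappa=(m-1)\sqrt{\frac{m+1}{m-2}}.$$

For $m=50$, $100$, $500$ and $1000$, this agrees with the computed values in [1, Table 2] to the three digits printed there.

**Example 2** The extra hypothesis in the formula for $\nu$ cannot be dropped. Let $\lambda=1$ and, for small $t>0$,

$$C=\begin{bmatrix}1&1&1\\1&1&1\\0&1&0\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}1+t&1+t&1-t\\1-t&1&1+t\\0&1&0\end{bmatrix}.$$

Here $\hat\sigma>\sigma=0$, $x=[1\ \ 0]^T$ and $|\tilde C-C|\le t|C|$. For any $E$, the second entry of $(M+N)\operatorname{vec}(E)$ is $E_{33}-E_{31}$. So $g_2=0$ and $\|g/x\|_\infty$ is finite.

Suppose that $\tilde x_2=0$. Then $\tilde z$ minimizes $\|\tilde Cw\|_2/\|w\|_2$ among the vectors with $w_2=0$, which forces $\tilde z=[1\ \ 0\ \ {-1}]^T$. But then $(\tilde S\tilde z)_2=2t^2\ne0$, a contradiction. Hence $\tilde x_2\neq0$ for all small $t>0$, and $\nu=\infty$.

## 6 Concluding remarks

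Under the Golub–Van Loan condition, the first order expansion of the STLS solution follows from the identity $\Delta_x=L(S-\tilde S)\tilde z$ and the relation $Lz=0$. The only estimate needed for the perturbed singular values is that they move by at most $\|E\|_F$. The three condition number bounds of [15] then follow as equalities under the hypotheses of that paper, including the case of a solution with zero entries. Problems with $\hat\sigma=\sigma$, for which $K$ does not exist, are not treated here or in [15].
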